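# A SHORT CONVERGENCE PROOF FOR THE PROXIMAL-LIKE SUBGRADIENT METHOD WITH A CORRECTED STEPSIZE RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Thach and Kim stated that their proximal-like subgradient algorithm, run with summable stepsizes $\lambda_k$, solves monotone and Lipschitz continuous multi-valued variational inequalities in $\mathbb R^s$. As printed, this is false. We replace summability by $\sum\lambda_k^2=\infty$, keep the other parameter restrictions, and give a short elementary proof of all the conclusions of their theorem, for solvable problems with a lower semicontinuous convex term. The correction is optimal: every other admissible stepsize sequence fails on a linear problem in the plane.

*Mathematics Subject Classification:* 65K15, 47H05, 90C33.

*Keywords:* Multi-valued variational inequalities, monotonicity, proximal mapping, projection and contraction method, stepsizes.

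## 1. Introduction

Let $C\subseteq\mathbb R^s$ be nonempty, closed and convex, let $g:C\to\mathbb R$ be convex and lower semicontinuous, and let $F:\mathbb R^s\to2^{\mathbb R^s}$. The associated multi-valued variational inequality asks for $x^*\in C$ and $u^*\in F(x^*)$ with

$$\langle u^*,z-x^*\rangle+g(z)-g(x^*)\ge0,\quad\forall z\in C.\tag{1.1}$$

We write $\Omega$ for the set of such points $x^*$. Methods for (1.1) are commonly built on the proximal mapping

$$prox_{\lambda g}(p)=\operatorname{argmin}\Big\{\lambda g(y)+\tfrac12\|y-p\|^2:y\in C\Big\},\qquad\lambda>0,$$

which for $g=0$ is the metric projection $Pr_C$.

For $g=0$ and a single-valued, monotone and Lipschitz continuous $F$, Korpelevich's extragradient method [10] uses two projections per iteration. The projection and contraction method of He [8], Solodov and Tseng [11] and Sun [12] needs only one:

$$\begin{cases}y^k=Pr_C(x^k-\lambda_kF(x^k)),\\ d^k=x^k-y^k-\lambda_k(F(x^k)-F(y^k)),\\ x^{k+1}=x^k-\gamma_k\rho_kd^k,\qquad \rho_k=\langle x^k-y^k,d^k\rangle/\|d^k\|^2.\end{cases}\tag{1.2}$$

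Zhang and Wang [13] replaced $Pr_C$ by a resolvent. The resulting method also fits the frameworks of Giselsson [7] and of Bùi and Combettes [5]. These give concise convergence proofs when $\inf_k\lambda_k>0$, using maximal monotonicity to show that all cluster points are solutions. The recent analysis of an inertial variant in [2] takes the same route.

Anh, Thach and Kim [1] proposed the version of (1.2) with a proximal step and a multi-valued $F$. Their main result, [1, Theorem 3.6], asserts that the iterates and the selected values of $F$ converge to a solution $(x^*,u^*)$, and that $x^*=\lim_kPr_\Omega(x^k)$. Their parameter rule includes $\sum\lambda_k<\infty$.

**With that rule the theorem is false, so it cannot be proved as printed.** The proof of [1, Lemma 3.5] needs $(x^k-y^k)/\lambda_k\to0$ along a subsequence, but only $x^k-y^k\to0$ has been shown. The authors may have intended $\inf_k\lambda_k>0$, since their proof of Theorem 4.3 relies on such a bound.

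Our purpose is to give a short proof of the strongest version obtainable by correcting the condition on the series. Assume that $F$ is monotone and Lipschitz continuous on $\mathbb R^s$, that $\Omega\ne\emptyset$, and that the other parameter restrictions of [1] hold. We prove all the conclusions above when $\sum\lambda_k^2=\infty$, which includes the case $\inf_k\lambda_k>0$. We also show that they fail on one fixed problem whenever $\sum\lambda_k^2<\infty$.

Compared with [1, 2, 5, 7], the proof is shorter because it measures everything by the single vector $d^k$.

- One inequality says that $y^k$ solves (1.1) up to the error $d^k/\lambda_k$. It gives both the decrease of the distance to each solution and the identification of the limit. No subdifferential, normal cone or maximal monotone operator is needed.
- Only one cluster point is examined. This removes Opial's lemma and allows $\lambda_k\to0$.
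- The formula $x^*=\lim_kPr_\Omega(x^k)$ follows from the triangle inequality, without the theorem on projections of Fejér monotone sequences.

The individual ideas have earlier sources. The Fejér argument is that of [8, 11, 12], and the bound $\rho_k\ge\frac12$ is familiar for (1.2); see [6]. The condition $\sum\lambda_k^2=\infty$ and the rotation that tests it come from the theory of the proximal point algorithm; see Brézis and Lions [4]. Lemma 2.1 is a special case of a theorem of Kenderov [9]. Our contribution is the streamlined argument and the exact stepsize condition for the algorithm of [1]. Apart from the existence of proximal points, we use no result from these or other references.

Section 2 contains two elementary lemmas. Section 3 states the algorithm and proves the convergence theorem. Section 4, which is not needed for that proof, shows that the stepsize condition is sharp and determines what survives under the printed rule.

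## 2. Preliminaries

The Hausdorff distance between nonempty sets $A,B\subseteq\mathbb R^s$ is

$$d_H(A,B)=\max\Big\{\sup_{a\in A}\inf_{b\in B}\|a-b\|,\ \sup_{b\in B}\inf_{a\in A}\|a-b\|\Big\}.$$

We make the following assumptions throughout.

**(A1)** $F$ has nonempty values and is *monotone* and *Lipschitz continuous* on $\mathbb R^s$ with constant $L>0$. That is, for all $x,y\in\mathbb R^s$, $u\in F(x)$ and $v\in F(y)$,
$$\langle u-v,x-y\rangle\ge0,\qquad d_H(F(x),F(y))\le L\|x-y\|.$$

**(A2)** $C$ is nonempty, closed and convex, and $g:C\to\mathbb R$ is convex and lower semicontinuous.

**(A3)** $\Omega\neq\emptyset$.

This is the setting of [1], where lower semicontinuity is part of the definition of the proximal mapping and (A3) is implicit. Under (A2), the minimizer defining $prox_{\lambda g}(p)$ exists and is unique for all $p$ and all $\lambda>0$ [3, Chapter 12].

**Lemma 2.1.** *Under (A1), every set $F(x)$ is a singleton.*

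*Proof.* Suppose that $u,u'\in F(x)$ and $h:=u-u'\ne0$. Put $x'=x+h/(2L)$. Since $d_H(F(x),F(x'))\le\|h\|/2$, some $w\in F(x')$ satisfies $\|w-u'\|<\|h\|$. Then
$$2L\langle w-u,x'-x\rangle=\langle w-u',h\rangle-\|h\|^2<0,$$
which contradicts monotonicity. □

From now on we regard $F$ as an $L$-Lipschitz map from $\mathbb R^s$ to $\mathbb R^s$. Continuity of $F$ and (A2) make $\Omega$ closed, so every $x$ has a nearest point $Pr_\Omega(x)$ in $\Omega$. Its uniqueness will play no role.

**Lemma 2.2.** *Under (A2), if $y=prox_{\lambda g}(p)$, then*
$$\lambda[g(z)-g(y)]\ge\langle p-y,z-y\rangle,\quad\forall z\in C.$$

*Proof.* Compare the minimizer $y$ with $y+t(z-y)$ for $0<t\le1$. By convexity of $g$,
$$0\le t\lambda[g(z)-g(y)]-t\langle p-y,z-y\rangle+\tfrac{t^2}2\|z-y\|^2.$$
Divide by $t$ and let $t\downarrow0$. □

## 3. Proximal-like subgradient algorithm

The following is Algorithm 3.1 of [1], with the requirement $\sum\lambda_k<\infty$ removed.

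**Algorithm 3.1.**

**Step 0.** Fix $x^0\in\mathbb R^s$ and parameters with
$$\bar L>L,\quad0<\lambda_k<1/\bar L,\quad0<\gamma_k<2,\quad0<\liminf_{k\to\infty}\gamma_k\le\limsup_{k\to\infty}\gamma_k<2.\tag{3.1}$$

**Step 1.** Pick $u^k\in F(x^k)$ and put $y^k=prox_{\lambda_kg}(x^k-\lambda_ku^k)$. Stop if $y^k=x^k$.

**Step 2.** Pick $v^k\in F(y^k)$ with $\|u^k-v^k\|\le\bar L\|x^k-y^k\|$, and put
$$e^k=x^k-y^k,\quad d^k=e^k-\lambda_k(u^k-v^k),\quad\rho_k=\frac{\langle e^k,d^k\rangle}{\|d^k\|^2},\quad x^{k+1}=x^k-\gamma_k\rho_kd^k.$$
Increase $k$ by one and go to Step 1.

**Remark 3.2.** (i) By Lemma 2.1, $u^k=F(x^k)$ and $v^k=F(y^k)$, so the restriction on $v^k$ always holds.

(ii) If $y^k=x^k$, Lemma 2.2 says that $(x^k,u^k)$ solves (1.1). It therefore suffices to study runs that do not stop.

(iii) With $q=L/\bar L<1$ we have $\|e^k-d^k\|\le q\|e^k\|$. The triangle inequality gives $\|d^k\|\ge(1-q)\|e^k\|>0$, so $\rho_k$ is defined. Expanding $\|e^k-d^k\|^2\le\|e^k\|^2$ gives $\|d^k\|^2\le2\langle e^k,d^k\rangle$. Thus
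$$(1-q)\|e^k\|\le\|d^k\|,\qquad\rho_k\ge\tfrac12.\tag{3.2}$$

**Lemma 3.3.** *Assume (A1), (A2) and (3.1). Then*
$$\langle v^k,z-y^k\rangle+g(z)-g(y^k)\ge\Big\langle\frac{d^k}{\lambda_k},z-y^k\Big\rangle,\quad\forall z\in C,\tag{3.3}$$
*and*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\tfrac14\gamma_k(2-\gamma_k)\|d^k\|^2,\quad\forall z\in\Omega.\tag{3.4}$$

*Proof.* Inequality (3.3) is Lemma 2.2, because $(x^k-\lambda_ku^k)-y^k=d^k-\lambda_kv^k$.

Since $\langle d^k,x^k-z\rangle=\rho_k\|d^k\|^2-\langle d^k,z-y^k\rangle$, expanding the square gives, for every $z$,
$$\|x^{k+1}-z\|^2=\|x^k-z\|^2-\gamma_k(2-\gamma_k)\rho_k^2\|d^k\|^2+2\gamma_k\rho_k\langle d^k,z-y^k\rangle.\tag{3.5}$$
Let $z\in\Omega$. By monotonicity and (1.1), the left side of (3.3) is at most
$$\langle F(z),z-y^k\rangle+g(z)-g(y^k)\le0.$$
Hence $\langle d^k,z-y^k\rangle\le0$, and (3.4) follows from (3.5) and $\rho_k\ge\frac12$. □

**Theorem 3.4.** *Assume (A1)–(A3), (3.1) and $\sum_k\lambda_k^2=\infty$. Then Algorithm 3.1 either stops at a solution, or both $\{(x^k,u^k)\}$ and $\{(y^k,v^k)\}$ converge to the same solution $(x^*,u^*)$ of Problem (1.1). In the latter case,*
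$$x^*=\lim_{k\to\infty}Pr_\Omega(x^k).$$

*Proof.* Suppose that the algorithm does not stop. By (3.1), $\inf_k\gamma_k(2-\gamma_k)>0$. So (3.4), with any $z\in\Omega$, shows that $\{x^k\}$ is bounded and $\sum\|d^k\|^2<\infty$. By (3.2), $x^k-y^k\to0$.

Since $\sum\|d^k\|^2<\infty=\sum\lambda_k^2$, we have $\liminf_k\|d^k\|/\lambda_k=0$. Choose a subsequence along which $d^k/\lambda_k\to0$ and $x^k$ converges, say to $x^*$. Along it, $y^k\to x^*$, so $x^*\in C$ and $v^k\to u^*:=F(x^*)$. Taking the upper limit in (3.3) and using lower semicontinuity of $g$, we get
$$\langle u^*,z-x^*\rangle+g(z)-g(x^*)\ge0,\quad\forall z\in C.$$
Thus $(x^*,u^*)$ is a solution.

Now (3.4) applies with $z=x^*$. The sequence $\|x^k-x^*\|$ is nonincreasing and has a subsequence tending to $0$, so $x^k\to x^*$. Then $y^k\to x^*$, and $u^k,v^k\to u^*$ by continuity of $F$. Finally, since $x^*\in\Omega$,
$$\|Pr_\Omega(x^k)-x^*\|\le\|Pr_\Omega(x^k)-x^k\|+\|x^k-x^*\|\le2\|x^k-x^*\|\to0.\qquad\square$$

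**Remark 3.5.** One aim of [1] was convergence without knowledge of $L$. Theorem 3.4 provides this. Take $\lambda_k=(k+1)^{-1/2}$ and $\gamma_k=1$, and set $\rho_k=0$ if $d^k=0$. Then $\sum\lambda_k^2=\infty$, and (3.1) holds from some index on. The starting point is arbitrary, so the theorem applies from that index.

## 4. Sharpness of the stepsize condition

The first result shows that the condition $\sum\lambda_k^2=\infty$ cannot be weakened. Summable positive sequences are square summable, so it also refutes [1, Theorem 3.6] for every choice of parameters allowed there.

**Proposition 4.1.** *Identify $\mathbb R^2$ with the complex plane, and let $C=\mathbb R^2$, $g=0$ and $F(x)=iLx$. Then (A1)–(A3) hold and $\Omega=\{0\}$. If (3.1) holds, $\sum_k\lambda_k^2<\infty$ and $x^0\ne0$, then Algorithm 3.1 does not stop and $\inf_k\|x^k\|>0$.*

*Proof.* The map $F$ is linear, with $\langle F(x),x\rangle=0$ and $\|F(x)\|=L\|x\|$. This gives the first assertion.

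Put $t_k=\lambda_kL$. If $x^k\ne0$, then
$$e^k=it_kx^k\ne0,\qquad d^k=(1-it_k)e^k,\qquad\rho_k=\frac1{1+t_k^2},$$
and therefore
$$x^{k+1}=\frac{1+i(1-\gamma_k)t_k}{1+it_k}\,x^k.$$
It follows that $\|x^{k+1}\|^2\ge\|x^k\|^2/(1+t_k^2)\ge\exp(-t_k^2)\|x^k\|^2$. By induction,
$$\|x^k\|^2\ge\exp\Big(-L^2\sum_{j=0}^\infty\lambda_j^2\Big)\|x^0\|^2>0\quad\text{for all }k.\qquad\square$$

Under the printed rule the sequences do still converge, although by Proposition 4.1 their limit need not be a solution.

**Proposition 4.2.** *Assume (A1)–(A3), (3.1) and $\sum_k\lambda_k<\infty$. If Algorithm 3.1 does not stop, then $\{(x^k,u^k)\}$ and $\{(y^k,v^k)\}$ converge to $(x^*,F(x^*))$ for some $x^*\in C$.*

*Proof.* As in the first paragraph of the proof of Theorem 3.4, $\{x^k\}$ is bounded and $x^k-y^k\to0$. Hence $\{x^k\}$ has a cluster point $x^*\in C$.

By (A2), $g$ is bounded below on bounded subsets of $C$. So for $z=x^*$ the left side of (3.3) is at most some constant $M\ge0$, and $\langle d^k,x^*-y^k\rangle\le M\lambda_k$. Also $\rho_k\le\|e^k\|/\|d^k\|\le1/(1-q)$ by (3.2). Summing (3.5) gives
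$$\sup_{k\ge n}\|x^k-x^*\|^2\le\|x^n-x^*\|^2+\frac{4M}{1-q}\sum_{j\ge n}\lambda_j.$$
The right side tends to $0$ along a subsequence, so $x^k\to x^*$. The other limits follow from $x^k-y^k\to0$ and continuity of $F$. □

**Remark 4.3.** Lower semicontinuity cannot be dropped from Theorem 3.4, even if all the proximal points used by the algorithm exist. Let $C=[0,1]^2$ and $F(x)=(x_1,0)$. Define a convex function by $g(x)=x_2$ if $x_1=0$ and $g(x)=0$ otherwise. The origin solves (1.1). With $x^0=(1,1)$, $\lambda_k=\frac12$ and $\gamma_k=1$, the iterates are $x^k=(2^{-k},1)$. Their limit $(0,1)$ violates (1.1) at $z=(0,0)$.

## References

[1] P.N. Anh, H.T.C. Thach and J.K. Kim, *Proximal-like subgradient methods for solving multi-valued variational inequalities,* Nonlinear Funct. Anal. Appl., **25**(3) (2020), 437–451.

[2] F. Babu, S.S. Irfan, J.-C. Yao and X. Zhao, *Non-Lipschitz inertial contraction-type method for monotone variational inclusion problems,* arXiv:2604.07241 (2026).

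[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces,* Springer, New York, 2011.

[4] H. Brézis and P.L. Lions, *Produits infinis de résolvantes,* Israel J. Math., **29**(4) (1978), 329–345.

[5] M.N. Bùi and P.L. Combettes, *Warped proximal iterations for monotone inclusions,* J. Math. Anal. Appl., **491** (2020), 124315; arXiv:1908.07077.

[6] X. Cai, G. Gu and B. He, *On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators,* Comput. Optim. Appl., **57** (2014), 339–363.

[7] P. Giselsson, *Nonlinear forward-backward splitting with projection correction,* SIAM J. Optim., **31** (2021), 2199–2226; arXiv:1908.07449.

[8] B. He, *A class of projection and contraction methods for monotone variational inequalities,* Appl. Math. Optim., **35** (1997), 69–76.

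[9] P. Kenderov, *Semi-continuity of set-valued monotone mappings,* Fund. Math., **88** (1975), 61–69.

[10] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems,* Ekonomika i Matematicheskie Metody, **12** (1976), 747–756.

[11] M.V. Solodov and P. Tseng, *Modified projection-type methods for monotone variational inequalities,* SIAM J. Control Optim., **34** (1996), 1814–1830.

[12] D. Sun, *A class of iterative methods for solving nonlinear projection equations,* J. Optim. Theory Appl., **91** (1996), 123–140.

[13] C. Zhang and Y. Wang, *Proximal algorithm for solving monotone variational inclusion,* Optimization, **67** (2018), 1197–1209.
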